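# Vertex Cover resists SDPs tightened by local $\ell_1$ inequalities and by small linear programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We add to the standard semidefinite programming (SDP) relaxation of VERTEX COVER all hypermetric and gap inequalities, of any support, and all $\ell_1$ inequalities on $k$ points. For $k\ge\log n$, the integrality gap on $n$-vertex graphs is still at least $2-O(\log\log n\sqrt{\log k/\log n})$. For fixed $k$ it is at least $2-O(\sqrt{\log\log n/\log n})$. Both bounds survive any fixed number of Sherali–Adams rounds. This extends results of Georgiou, Magen and Tourlakis on hypermetric inequalities, and of Benabbas et al. on six Sherali–Adams levels.

When vertices have weights in $\{0,1\}$, the added constraints need not be local, provided they are valid and independent of the instance. The first bound then holds for any family of $2^k$ linear inequalities, and the second for any linear extended formulation of polynomial size. The latter matches the saving in Karakostas's algorithm up to a factor $O(\sqrt{\log\log n})$.

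## 1 Introduction

A *vertex cover* of a graph $G=(V,E)$ is a set containing an endpoint of every edge. The smallest one is easy to approximate within a factor of 2, and a recent preprint [19] proves that every fixed factor below 2 is NP-hard. That theorem does not determine how large a vanishing saving can be. Karakostas [12] achieves the ratio $2-\Omega(1/\sqrt{\log n})$ by adding triangle inequalities to the relaxation

$$
\begin{array}{lll}
\min & \sum_{i\in V}(1+\mathbf v_0\cdot\mathbf v_i)/2\\
\text{s.t.} & (\mathbf v_0-\mathbf v_i)\cdot(\mathbf v_0-\mathbf v_j)=0 & \forall ij\in E\\
& \|\mathbf v_i\|=1 & \forall i\in\{0\}\cup V.
\end{array}\tag{1}
$$

On its own, (1) has integrality gap $2-o(1)$ [14]. It becomes exact if the distances $\|\mathbf v_i-\mathbf v_j\|^2$ must satisfy every $\ell_1$ inequality [11]. We ask how much can be gained from a limited supply of such inequalities.

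Earlier answers treat particular families. Charikar [4] showed that the gap stays $2-o(1)$ with the triangle inequalities. Hatami, Magen and Markakis [11] obtained $2-O(\sqrt{\log\log n/\log n})$ with the pentagonal inequalities. The main theorem of Georgiou, Magen and Tourlakis [8] gives $2-o(1)$ for hypermetric inequalities on $O(\sqrt{\log n/\log\log n})$ points, and their sequel [9] removes the restriction on the support. Hypermetric inequalities, however, do not describe $\ell_1$ even on seven points. Benabbas, Chan, Georgiou and Magen [2] obtained the gap $2-\epsilon$ for six Sherali–Adams levels added to (1), and conjectured it for every constant level. The Lovász–Schrijver hierarchy is treated in [7].

Our first theorem covers all local inequalities, and bounds the error term. The constraints are defined in Section 2. Throughout, $n$ is sufficiently large and

$$
\epsilon_n(t)=\log\log n\cdot\sqrt{\frac{t+\log\log n}{\log n}} .
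$$

**Theorem 1** *Let $k,r\ge2$. Tighten (1) with all gap inequalities (which include all hypermetric inequalities), all valid inequalities on at most $k$ vertices, and the Sherali–Adams constraints of degree $r$. On some unweighted graph with at most $n$ vertices, the integrality gap is at least*
$$2-O\big(\epsilon_n(\log k+r\log r)\big),$$
*with an absolute implied constant. For fixed $k$ and $r$, some such graph has gap at least $2-O_{k,r}(\sqrt{\log\log n/\log n})$.*

Thus the gap is $2-o(1)$ whenever $\log k=o(\log n/(\log\log n)^2)$ and $r=o(\log n/(\log\log n)^3)$. For fixed $r$ and $3\le k\le 2^{(\log\log n)^{O(1)}}$, Karakostas's bound shows that the error term is optimal up to a power of $\log\log n$. The theorem also gives the gap conjectured in [2].

Our second theorem drops locality. Call a polyhedron $\mathcal P$ in the space of inner products $(\mathbf v_i\cdot\mathbf v_j)_{0\le i<j\le n}$ *valid* if it contains the point of every assignment $\mathbf v_i=\pm\mathbf v_0$. It is chosen before the instance.

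**Theorem 2** *Tighten (1) with all gap inequalities and with membership in a valid polyhedron $\mathcal P$. Let $k,r\ge 2$. On some graph on $[n]$ with vertex weights in $\{0,1\}$, the integrality gap is at least*

*(a) $2-O(\epsilon_n(\log k))$, if $\mathcal P$ is defined by at most $2^k$ inequalities;*

*(b) $2-O(\epsilon_n(r\log r))$, if $\mathcal P$ is the projection of a polyhedron with at most $n^r$ inequalities. For fixed $r$ this improves to $2-O_r(\sqrt{\log\log n/\log n})$.*

Karakostas's rounding applies to the subgraph induced by the vertices of weight one. So in this model no polynomial-size linear tightening, even with auxiliary variables, improves his saving by more than a factor $O(\sqrt{\log\log n})$.

Both theorems are unconditional, and they include relaxations that are not known to be tractable. Size lower bounds were known for linear programs at every fixed factor below 2 [1], and for general SDP formulations at factors below $7/6$ [20]. The latter allow arbitrary semidefinite constraints, whereas ours is only the one in (1). In particular, we make no claim about the Lasserre hierarchy.

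We now outline the proof. We begin with a random set that contains almost half the vertices and contains any given edge with very small probability. A small positive semidefinite correction to its second moments makes the edge constraints exact. The main lemma shows that, if the correction leaves room on all but rare pairs, the corrected moments can be adjusted to satisfy every constraint in Theorem 1. We apply it once on the cube and once on the sphere.

Several ingredients come from earlier work. Correcting by high tensor powers is the device of [4, 7, 8]. Restoring nonnegativity by mixing in a positive solution follows Raghavendra and Steurer [21], and the measure we mix in is Shearer's [22]. Discretized spheres are used in [5]. Theorem 2 uses the planting method of Chan, Lee, Raghavendra and Steurer [3] and the dense restrictions of [10, 15], adapted to keep the edge and semidefinite constraints exact.

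## 2 Preliminaries

**Solutions as functionals.** Let $y_i\in\{0,1\}$ indicate that vertex $i$ is *outside* the cover. Put $\chi_i=1-2y_i$, $\chi_0=1$, $y_S=\prod_{i\in S}y_i$ and $\chi_S=\prod_{i\in S}\chi_i$. We identify sets with their indicator vectors. A *quadratic* is a function of degree at most two on $\{0,1\}^V$.

Unit vectors define a linear functional $L$ on quadratics by $L[\chi_i\chi_j]=\mathbf v_i\cdot\mathbf v_j$. Conversely, a functional with $L[1]=1$ arises this way exactly when $L[\ell^2]\ge0$ for every affine $\ell$. The objective of (1) is $\sum_i(1-L[y_i])$, and the edge constraints say that $L[y_iy_j]=0$ for $ij\in E$.

**The added inequalities.** A *valid inequality* has the form $L[Q]\ge0$, where the quadratic $Q$ is nonnegative on $\{0,1\}^V$. Since $\|\mathbf v_i-\mathbf v_j\|^2=L[(\chi_i-\chi_j)^2]$, this includes all $\ell_1$ inequalities and their antipodal versions. We use three conditions.

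- **Gap inequalities** [16]: $L[\ell^2]\ge\min_y\ell(y)^2$ for every affine $\ell$.
- **Valid inequalities on $k$ vertices:** $L[Q]\ge0$ for every nonnegative quadratic depending on at most $k$ variables.
- **Sherali–Adams constraints of degree $r$:** $L$ extends linearly to functions of degree at most $r$, and the extension is nonnegative on every conjunction of at most $r$ literals.

The gap inequalities imply positive semidefiniteness. They also imply the hypermetric inequalities. Indeed, for integers $b_i$ with sum 1, the inequality $\sum_{i<j}b_ib_j\|\mathbf v_i-\mathbf v_j\|^2\le0$ is equivalent to $L[(\sum b_i\chi_i)^2]\ge1$, and $\sum b_i\chi_i$ is always odd.

A *$(k,r)$-solution* is a functional with $L[1]=1$ that satisfies the edge constraints and these three conditions. Its Sherali–Adams extension gives consistent distributions on the independent subsets of each set of at most $r$ vertices.

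**Known facts.** We write $\alpha(G)$ for the independence number. Recall that entrywise products of positive semidefinite (PSD) matrices are PSD.

**Fact 1** ([6, 7]; see [13, Theorem 1.8]) *Let $\gamma\le1/4$, with $(1-\gamma)d$ an even integer. Join points of $\{-1,1\}^d$ at Hamming distance $(1-\gamma)d$. This Frankl–Rödl graph has $\alpha(G)\le d(1-c\gamma^2)^d\,2^d$, where $c>0$ is absolute.*

**Fact 2** *A subset $W$ of the unit sphere in $\mathbb R^D$ of normalized measure greater than $2e^{-D\theta^2/32}$ contains points $x,x'$ with $\|x+x'\|\le\theta$.*

This follows from Lévy's inequality [17, Theorem 14.1.1]: the $\theta/2$-neighborhood of $W$ has measure greater than $1/2$, so it meets its antipodal image.

**Fact 3** (Hypercontractivity [18, Chapter 9]) *Under the uniform measure on the cube, every nonnegative quadratic satisfies $\|Q\|_2\le8\,\mathbb EQ$. If $0\le\phi\le1$ and $t\ge1$, the degree-$d$ Fourier part of $\phi$ has $2$-norm at most $t^{d/2}(\mathbb E\phi)^{t/(t+1)}$.*

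## 3 Construction and proof

This section proves the following statement.

**Theorem 3** *Let $r\ge2$ and $k\ge\max\{r,7\}$. There are a graph with at most $n$ vertices and a $(k,r)$-solution $L$ on it such that*
$$\alpha(G)\le\epsilon|V|,\qquad L[y_v]\ge\tfrac12-\epsilon\quad\text{for all }v,$$
*where $\epsilon=O(\epsilon_n(\log k+r\log r))$. For fixed $k,r$ one may take $\epsilon=O_{k,r}(\sqrt{\log\log n/\log n})$.*

Theorem 1 follows, after increasing $k$ to $\max\{k,r,7\}$ if necessary, because the gap is at least $(1-\epsilon)/(\frac12+\epsilon)\ge2-6\epsilon$.

Both bounds come from one lemma. In it, the random set $A$ need not be independent, and the matrix $K$ cancels the probability that $A$ contains an edge. Put $\Lambda=3(4r)^r$.

**Lemma 1** *Let $r\ge2$, $k\ge\max\{r,7\}$ and $0<\Lambda\xi\le\beta\le1/(6k^3)$. Let $A$ be a random subset of $V$ with $\Pr[v\in A]=p\ge1/3$ for all $v$, and write $p_{uv}=\Pr[u,v\in A]$. Let $K$ be a PSD matrix with diagonal entries at most $\beta$. Suppose that for all $u\ne v$:*

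1. *$p_{uv}+K_{uv}\ge0$, with equality if $uv\in E$;*
2. *$p_{uv}\le\xi$ or $K_{uv}\ge\Lambda\xi$.*

*Then there is a $(k,r)$-solution with $L[y_v]\ge p-3k^4\beta$ for all $v$.*

**Proof:** Put $a=2k^3\beta$ and $\eta=3k^4\beta$. Define
$$
M[1]=1+\eta,\qquad M[y_v]=p+a,\qquad M[y_uy_v]=p_{uv}+K_{uv}\quad(u\neq v),
$$
and let $L=M/(1+\eta)$. The edge constraints and the bound on $L[y_v]$ are immediate. Note that $|K_{uv}|\le\beta$ and $\xi\le\beta$. Call a pair *rare* if $p_{uv}\le\xi$, and call a set *clean* if it contains no rare pair.

We use the following observation twice. Suppose $|T|\le k$, and a functional $\Delta$ on quadratics in the variables of $T$ satisfies
$$
\Delta[1]\ge\eta-\beta,\qquad a-\beta\le\Delta[y_v]\le a+k^2\beta,\qquad 0\le\Delta[y_uy_v]\le2k^2\beta. \tag{2}
$$
Then $\Delta$ is integration against a nonnegative measure on the subsets of $T$ of size at most two. To see this, give $\{u,v\}$ mass $\Delta[y_uy_v]$, give $\{v\}$ mass $\Delta[y_v]-\sum_{u\ne v}\Delta[y_uy_v]$, and give the remaining mass to $\emptyset$. These masses are nonnegative, since $a-\beta\ge2(k-1)k^2\beta$ and $\eta-\beta\ge k(a+k^2\beta)$.

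*Valid inequalities on $k$ vertices.* Fix $T$ with $|T|\le k$. Let $\nu$ be the law of $A\cap T$ with the mass of all unclean sets discarded. At most $k^2\xi$ mass is lost. Put $\Delta=M-\nu$, regarding $\nu$ as a functional.

The first two conditions of (2) hold. On a rare pair, $\Delta[y_uy_v]=p_{uv}+K_{uv}\in[0,\xi+\beta]$. On any other pair, $\Delta[y_uy_v]\in[K_{uv},K_{uv}+k^2\xi]$, and $K_{uv}\ge0$ by hypothesis 2. So (2) holds, and on $T$ the functional $M$ is integration against a nonnegative measure.

*Sherali–Adams constraints.* Put $\zeta=\Lambda\xi$ and $\tau=1/(2r)$. For $|S|\le r$ define
$$
M_1[y_S]=\begin{cases}\Pr[S\subseteq A]+\zeta\tau^{|S|}&\text{if $S$ is clean,}\\0&\text{otherwise.}\end{cases}
$$
For $S\subseteq T$ with $|T|\le r$, the value of $M_1$ on the conjunction "$y\cap T=S$" is
$$
\sum_{S\subseteq S'\subseteq T}(-1)^{|S'\setminus S|}M_1[y_{S'}].
$$
This is zero if $S$ is unclean. Suppose $S$ is clean. Every unclean $S'$ has $\Pr[S'\subseteq A]\le\xi$, so the probability terms sum to at least $\Pr[A\cap T=S]-2^r\xi$. The other terms sum to at least
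$$
\zeta\tau^{|S|}\big(2-(1+\tau)^r\big)\ge\zeta\tau^r/3=2^r\xi .
$$
Hence $M_1$ is nonnegative on all these conjunctions.

On quadratics, put $\Delta=M-M_1$. Then $\Delta[1]=\eta-\zeta$ and $\Delta[y_v]=a-\zeta\tau$. Also $\Delta[y_uy_v]$ equals $p_{uv}+K_{uv}$ on rare pairs, and $K_{uv}-\zeta\tau^2\ge0$ on the others. So (2) holds. Extend $\Delta$ by zero on all monomials $y_S$ with $|S|\ge3$. By the observation, $M_1+\Delta$ is the required extension of $M$.

*Gap inequalities.* Let $\ell=b_0+\sum_vb_vy_v$ and $g=\min_y|\ell(y)|$. Write $s=\sum_{v\in V}b_v$ and $\|b\|^2=\sum_{v\in V}b_v^2$. Then
$$
M[\ell^2]=\mathbb E\,\ell(A)^2+\eta b_0^2+2ab_0s+a\|b\|^2+\sum_{u\ne v}K_{uv}b_ub_v .
$$
The last sum is at least $-\beta\|b\|^2$, because $K$ is PSD. With $\bar\ell=\mathbb E\,\ell(A)=b_0+ps$ we have
$$
2b_0s=\frac{2b_0\bar\ell-2b_0^2}{p}\ge-3\,\mathbb E\,\ell(A)^2-9b_0^2 .
$$
Now $3a\le1$, $9a\le\eta$, and both $\ell(A)^2$ and $b_0^2=\ell(\emptyset)^2$ are at least $g^2$. Therefore
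$$
M[\ell^2]\ge(1+\eta-12a)g^2+\tfrac a2\|b\|^2 .
$$
This gives $L[\ell^2]\ge g^2$ whenever $\|b\|^2\ge24g^2$.

Otherwise $g>0$, and $T=\{v:|b_v|\ge2g\}$ has at most five elements. Write
$$\ell=\ell_T+\sum_{v\notin T}b_v(y_v-\tfrac12),$$
where $\ell_T$ depends only on the variables of $T$. Put $\sigma=\sum_{v\notin T}|b_v|$. If $\sigma=0$, the inequality involves at most five vertices and is already proved.

If $\sigma>0$, then $\ell$ is the convex combination, with weights $|b_v|/\sigma$, of the functions
$$
\ell_v=\ell_T+\sigma\,\mathrm{sgn}(b_v)(y_v-\tfrac12)\qquad(v\notin T,\ b_v\ne0).
$$
Fix the variables of $T$. Flipping any other variable changes $\ell$ by less than $2g$, so it cannot change the sign of $\ell$. In particular, the extreme values $\ell_T\pm\sigma/2$ of $\ell$ have the same sign and absolute value at least $g$. These are also the only values of the $\ell_v$.

Hence each $\ell_u\ell_v-g^2$ is a nonnegative quadratic in at most seven variables. Since $k\ge7$, we get $L[\ell_u\ell_v]\ge g^2$. Averaging over $u$ and $v$ gives $L[\ell^2]\ge g^2$. □

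We apply the lemma first to the graphs used in [8].

**Proof:** [of Theorem 3, for fixed $k,r$] Let $d=\lfloor\log_2n\rfloor$. By Fact 1 we can choose $\gamma=\Theta(\sqrt{\log d/d})$ so that the Frankl–Rödl graph has $\alpha(G)\le|V|/d$.

Let $A=\{v:v_i=s\}$ for a uniform coordinate $i$ and a uniform sign $s$. With $z=u\cdot v/d$ we have $p=1/2$ and $p_{uv}=(1+z)/4$. Edges have $z=-w$, where $w=1-2\gamma$.

Choose an even $j\in[1/\gamma,1/\gamma+2]$, and define
$$
f(z)=\frac14\left[\Big(\frac{j}{(j-1)w}-1\Big)z+\frac{(z/w)^j}{j-1}\right],\qquad
\varphi(z)=\big(1+(z/w)^{j+1}\big)^2 .
$$
Both polynomials have nonnegative coefficients. Since $w^{-j-1}=O(1)$, we have $f(1)=O(\gamma)$ and $\varphi(1)=O(1)$. Set
$$
\xi=\gamma,\qquad\lambda=2(\Lambda\gamma+f(1)),\qquad K_{uv}=f(z)+\lambda\varphi(z).
$$
Then $K$ is PSD, and its common diagonal entry $\beta$ satisfies $\Lambda\xi\le\beta=O(\Lambda\gamma)$. Moreover,
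$$
p_{uv}+K_{uv}=\frac{(z/w)^j+j(z/w)+j-1}{4(j-1)}+\lambda\varphi(z).
$$
Both terms are nonnegative, the first by convexity, and both vanish at $z=-w$. This is hypothesis 1.

If $p_{uv}>\xi$, then $z>-1+4\gamma$, so $z/w\ge-(1-2\gamma)$. It follows that $\varphi(z)\ge(1-e^{-2})^2>1/2$, and hence $K_{uv}\ge\lambda/2-f(1)=\Lambda\xi$. This is hypothesis 2. Lemma 1 now gives the theorem with $\epsilon=O(k^4\Lambda\gamma)$. □

On the cube, the loss is polynomial in $k$. To make it logarithmic we use halfspaces with a margin, which contain nearly antipodal pairs with exponentially small probability. Labels on the vertices will let us cancel these probabilities exactly.

**Proof:** [of Theorem 3, for general $k,r$] Let $\delta>0$ be smaller than a suitable absolute constant. For a large absolute constant $C$, put
$$
t=C\big(\log k+r\log r+\log(1/\delta)\big),\qquad \theta=\frac{\delta}{\sqrt{3t}},\qquad
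D=\Big\lceil\frac{32\ln(3/\delta)}{\theta^2}\Big\rceil,\qquad q=\Big\lceil\frac{\sqrt D}{\theta^2}\Big\rceil .
$$
Note that $q\le(t/\delta)^{O(1)}$.

*The graph.* Round each coordinate of each unit vector in $\mathbb R^D$ toward zero, to a multiple of $1/q$. This moves the vector by at most $\theta^2$ and keeps it in the unit ball. Let $Z$ be the set of rounded vectors. The *cell* of $z\in Z$ is the set of unit vectors rounded to $z$, and $\mu(z)$ is its normalized measure. Let
$$
J=\{s\in q^{-2}\mathbb Z:\ -1\le s\le-1+3\theta^2\},\qquad h=\lceil12|J|/\delta^2\rceil .
$$

Choose a symmetric map $\sigma:[h]^2\to J$ with the following property. For all $X,Y\subseteq[h]$ of size at least $\delta h$, every element of $J$ equals $\sigma(i,i')$ for some distinct $i\in X$ and $i'\in Y$. A random symmetric map works with positive probability: each such $X,Y$ span at least $\delta^2h^2/4$ unordered pairs, so the failure probability is at most $|J|\,4^he^{-\delta^2h^2/(4|J|)}<1$.

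Put $N=\lceil|Z|/\delta\rceil$. The vertices are the triples
$$v=(z_v,c_v,i_v),\qquad z_v\in Z,\quad 1\le c_v\le\lceil N\mu(z_v)\rceil,\quad i_v\in[h].$$
Join $u$ and $v$ if $i_u\ne i_v$ and $z_u\cdot z_v=\sigma(i_u,i_v)$. We have $hN\le|V|\le2hN$ and $|Z|\le(2q+1)^D$, so
$$
\log|V|=O\big(t\,\delta^{-2}\log(1/\delta)\log(t/\delta)\big). \tag{3}
$$

*Independent sets are small.* Let $I$ be independent. Call $z$ *rich* if, for some $c$, at least $\delta h$ labels $i$ have $(z,c,i)\in I$. Let $W$ be the union of the cells of the rich vectors. Then
$$
|I|\le\delta|V|+h\big(N\mu(W)+|Z|\big)\le(2\delta+\mu(W))|V| .
$$
If $\mu(W)\ge\delta$, Fact 2 gives $x,x'\in W$ with $\|x+x'\|\le\theta$. Their roundings $z,z'$ are rich and satisfy $z\cdot z'\le-1+\theta^2/2+2\theta^2$. So $z\cdot z'\in J$, and the choice of $\sigma$ produces an edge inside $I$, a contradiction. Thus $\alpha(G)\le3\delta|V|$.

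*The solution.* Give $v$ the unit vector $w_v=z_v+\sqrt{1-\|z_v\|^2}\,e_v$, where the $e_v$ are new orthonormal directions. Let $A=\{v:w_v\cdot\mathbf g>\delta\}$ for a standard Gaussian vector $\mathbf g$. Then $p\ge1/2-\delta$.

For $u\ne v$ we have $w_u\cdot w_v=z_u\cdot z_v\in q^{-2}\mathbb Z$. Also $p_{uv}=\rho(w_u\cdot w_v)$, where $\rho(s)$ is the probability that two standard Gaussians of correlation $s$ both exceed $\delta$. For $s\in J$ their sum has variance at most $6\theta^2$, so
$$
\rho(s)\le e^{-\delta^2/(3\theta^2)}=e^{-t}=:\xi .
$$

Put $\lambda=2\Lambda q^4\xi$. Abbreviating $s=w_u\cdot w_v$ and $\sigma=\sigma(i_u,i_v)$, define
$$
K_{uv}=\lambda(s-\sigma)^2-\rho(\sigma)+2\lambda h\,(1+s+s^2)\,\mathbf 1[i_u=i_v].
$$
Expanding in powers of $s$ gives $K_{uv}=\sum_{e=0}^2s^e\,(C_e+2\lambda h\,\mathrm{Id})_{i_ui_v}$. Here each $C_e$ is a symmetric $h\times h$ matrix with entries of absolute value at most $2\lambda$. Each $C_e+2\lambda h\,\mathrm{Id}$ is therefore PSD, and so is $K$. The diagonal of $K$ is at most $\beta:=10\lambda h$.

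Now let $u\ne v$. The last term of $K_{uv}$ is nonnegative. If $s=\sigma$, then $p_{uv}=\rho(\sigma)\le\xi$ and $p_{uv}+K_{uv}\ge0$, with equality on edges. If $s\ne\sigma$, then $uv$ is not an edge and $K_{uv}\ge\lambda q^{-4}-\xi\ge\Lambda\xi$. So both hypotheses of Lemma 1 hold.

For $C$ large enough,
$$
3k^4\beta\le k^4\Lambda\,(t/\delta)^{O(1)}e^{-t}\le\delta .
$$
Lemma 1 therefore gives a $(k,r)$-solution with $L[y_v]\ge1/2-2\delta$.

*Parameters.* Take $\delta=C'\epsilon_n(\log k+r\log r)$ for a large absolute constant $C'$. If $\delta$ is not small, the theorem is trivial. Otherwise $t=O(\log k+r\log r+\log\log n)$, and both logarithmic factors in (3) are $O(\log\log n)$. So $|V|\le n$ when $C'$ is large enough, and the theorem holds with $\epsilon=3\delta$. □

## 4 Local constraints vs. arbitrary linear tightenings

We prove Theorem 2 by hiding the graph of Theorem 3 among isolated vertices. For a suitable hiding place, the constraints of $\mathcal P$ act essentially as local ones.

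Put $m=\lfloor n^{1/41}\rfloor$. Take a graph $G$ and a solution $L$ from Theorem 3 with $m$ in place of $n$. This changes the error terms only by constant factors. We may assume $k\le m$ in part (a) and $84r\le m$ in part (b), since otherwise the bounds are trivial.

Give the vertices of $G$ weight one. Pad $V$ to size $m$ with isolated vertices of weight zero, whose variables are set to $0$. Fix disjoint blocks $B_v\subseteq[n]$, for $v\in V$, each of size $m^{40}$.

A *placement* $S$ selects one element $S_v$ of each block. The instance $G_S$ is the copy of $G$ on the selected elements; all other elements of $[n]$ are isolated and have weight zero. For a function $\phi$ on $\{0,1\}^n$, define
$$
\phi^S(y)=\mathbb E\big[\phi(x)\mid x_{S_v}=y_v\text{ for all }v\big],\qquad L_S[\phi]=L[\phi^S],
$$
where $x$ is uniform.

The functional $L_S$ has the same cost as $L$ and satisfies the edge constraints of $G_S$. It also satisfies all gap inequalities. Indeed, $(\ell^2)^S$ is an average of squares of restrictions of $\ell$, and restricting cannot decrease $\min\ell^2$. It remains to deal with $\mathcal P$.

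**Lemma 2** *Let $Q$ be a nonnegative quadratic on $\{0,1\}^n$, and let $k\le m$. For a uniform placement $S$, with probability at least $1-m^{-k}$, the function $Q^S$ is a sum of nonnegative quadratics each depending on at most $k+1$ variables.*

**Proof:** For $U\subseteq[n]$ and an assignment $\alpha$ to $U$, let $Q_\alpha$ be the restriction of $Q$ and let $w_\alpha=\mathbb EQ_\alpha$. Call $i\notin U$ *heavy for $U$* if $|\widehat{Q_\alpha}(I)|>w_\alpha/m^2$ for some $\alpha$ and some $I\ni i$. We claim that at most $m^6$ variables are heavy when $|U|\le m$.

The coefficients of degree two do not depend on $\alpha$. Applying Fact 3 to the $\alpha$ that minimizes $w_\alpha$ shows that they account for at most $128m^4$ heavy variables.

The vectors of degree-one coefficients depend affinely on $\alpha$, so they lie in a subspace of dimension at most $|U|+1$. Let $\Pi$ be the orthogonal projection onto it. By Fact 3, $|\widehat{Q_\alpha}(\{i\})|\le8w_\alpha\|\Pi e_i\|$. Since $\sum_i\|\Pi e_i\|^2\le|U|+1$, these coefficients account for at most $64(|U|+1)m^4$ heavy variables. The claim follows.

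Start with $U=\emptyset$, and repeatedly add a selected variable that is heavy for the current $U$. There are at most $m^{6k}$ possible sequences of $k$ additions. Each is entirely selected with probability at most $m^{-40k}$. So with probability at least $1-m^{-k}$, the process stops at some $U=\{S_v:v\in T\}$ with $|T|<k$.

In that case
$$
Q^S=w+\sum_{I\subseteq V\setminus T,\ 1\le|I|\le2}c_I\chi_I ,
$$
where $w$ and $c_I$ depend only on the variables of $T$, $\deg c_I\le2-|I|$, and $|c_I|\le w/m^2$ pointwise. The sum has at most $m^2$ terms. Thus $Q^S$ is the sum of the nonnegative quadratics $w/m^2+c_I\chi_I$ and a nonnegative multiple of $w$. □

**Proof:** [of Theorem 2(a)] Use a $(\max\{k+1,7\},2)$-solution $L$. By Lemma 2, each inequality defining $\mathcal P$ holds for $L_S$ with probability at least $1-m^{-k}$. Since $2^km^{-k}<1$, some $L_S$ lies in $\mathcal P$. □

For extended formulations we let the solution move slightly toward an integral point. Put $R=84r$, and let $L$ be an $(R,R)$-solution. For $x\in\{0,1\}^n$, let $\mathrm{ev}_x$ denote evaluation at $x$. Define $\mathcal C_S$ as the convex hull of the functionals
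$$
(1-1/m)L_S+(1/m)\,\mathrm{ev}_x,\qquad x\text{ independent in }G_S .
$$
Every member of $\mathcal C_S$ satisfies the edge constraints and the gap inequalities. Its cost is at most $\frac12+\epsilon+\frac1m$ times the total weight. Theorem 2(b) therefore follows from Theorem 3 and the next lemma.

**Lemma 3** *If $\mathcal P$ is valid and is the projection of a polyhedron with $N\le n^r$ inequalities, then $\mathcal C_S\cap\mathcal P\ne\emptyset$ for some $S$.*

**Proof:** Note that $N+1\le m^{R/2}$. Take the Sherali–Adams extension of $L$, and extend it to all functions by setting $L[y_J]=0$ for $|J|>R$. Then $0\le L[y_J]\le1$ for all $J$, and $L[y_J]=0$ if $J$ contains an edge. By inclusion–exclusion, $L$ is integration against a signed measure $\omega$ supported on independent sets, with
$$
\|\omega\|_1\le\sum_{|J|\le R}2^{|J|}\le m^{2R}. \tag{4}
$$
Consequently $L_S$ is a signed measure supported on the independent sets of $G_S$.

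*From separation to sets.* Suppose every $\mathcal C_S$ misses $\mathcal P$. Then for each $S$ there is a quadratic $\Phi_S$ on which all members of $\mathcal P$ are nonnegative and all members of $\mathcal C_S$ are negative. Since $\mathcal P$ is valid, $\Phi_S\ge0$ on the cube, so $L_S[\Phi_S]<0$. Normalize so that $L_S[\Phi_S]=-1$. Then $\Phi_S(x)\le m$ for every $x$ independent in $G_S$.

As in [23], fix a lift of each $\mathrm{ev}_x$ to the extended formulation. Let $f_1(x),\dots,f_N(x)\ge0$ be its slacks, and let $f_0=1$. Farkas's lemma gives $\Phi_S=\sum_{j=0}^N\lambda_{S,j}f_j$ with all $\lambda_{S,j}\ge0$. On the support of $L_S$ each summand lies in $[0,m]$, so there
$$\lambda_{S,j}f_j=\int_0^m\mathbf 1[\lambda_{S,j}f_j>\tau]\,d\tau .$$
Hence for some $j$ and $\tau$, the set $X_S=\{x:\lambda_{S,j}f_j(x)>\tau\}$ satisfies
$$
L_S[\mathbf 1_{X_S}]\le-\frac1{(N+1)m}\le-m^{-R/2-1}. \tag{5}
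$$

Put $t=\lceil4R\log_2m\rceil\le m^2$ and $H=2^t$. For each $j$, order the cube by decreasing $f_j$, and cut this order into $H$ intervals of equal size. Each $X_S$ is an initial segment of one of these orders.

By pigeonhole, there are a family $\mathcal S$ of placements, of density at least $1/((N+1)H)\ge m^{-5R}$, and fixed sets $X,Z$, such that $Z$ has measure $1/H$ and
$$
X\subseteq X_S\subseteq X\cup Z\qquad\text{for all }S\in\mathcal S .
$$

*A dense restriction.* Let $S$ be uniform in $\mathcal S$. Choose an inclusion-maximal $T\subseteq V$ for which some $s_T$ has $\Pr[S_T=s_T]\ge m^{-20|T|}$. This probability is at most $m^{5R-40|T|}$, so $|T|\le R/4$. From now on, condition on $S_T=s_T$. By maximality,
$$
\Pr[S_I=s_I]\le m^{-20|I|}\qquad\text{for all }I\subseteq V\setminus T\text{ and all }s_I .
$$

For $\phi:\{0,1\}^n\to[0,1]$, put $\bar\phi=\mathbb E_S\,\phi^S$. For $\alpha\in\{0,1\}^T$, let $\phi_\alpha$ be the restriction of $\phi$ that assigns $\alpha$ to the variables $s_T$. Let $w_\alpha$ be its mean, and let $w_\alpha^*=\max\{w_\alpha,1/H\}$. Writing $\mathbf 1_\alpha$ for the conjunction that assigns $\alpha$ to $T$, we have
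$$
\bar\phi=\sum_\alpha\mathbf 1_\alpha\Big(w_\alpha+\sum_{\emptyset\ne I\subseteq V\setminus T}c_{\alpha,I}\chi_I\Big),\qquad c_{\alpha,I}=\mathbb E_S\,\widehat{\phi_\alpha}(S_I). \tag{6}
$$
Cauchy–Schwarz and Fact 3 give
$$
|c_{\alpha,I}|\le m^{-10|I|}\,t^{|I|/2}\,w_\alpha^{t/(t+1)}\le2w_\alpha^*\,m^{-9|I|}.
$$
It follows that
$$
\sum_{I}|c_{\alpha,I}|\le w_\alpha^*,\qquad\sum_{|I|>R/2}|c_{\alpha,I}|\le m^{-4R}. \tag{7}
$$

*The contradiction.* First take $\phi=\mathbf 1_Z$. Here $w_\alpha^*\le2^{|T|}/H$, so (6) and (7) give $\bar\phi\le2^R/H$ pointwise. By (4),
$$
\mathbb E_S\big|L_S[\mathbf 1_{X_S\setminus X}]\big|\le\sum_y|\omega(y)|\,\bar\phi(y)\le2^Rm^{-2R}.
$$

Next take $\phi=\mathbf 1_X$. If $|I|\le R/2$, then $|T|+|I|\le R$, and the Sherali–Adams constraints give $|L[\mathbf 1_\alpha\chi_I]|\le L[\mathbf 1_\alpha]$. So the terms of (6) with $|I|\le R/2$, together with the means, contribute to $L[\bar\phi]$ at least
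$$
\sum_\alpha L[\mathbf 1_\alpha]\,(w_\alpha-w_\alpha^*)\ge-1/H .
$$
By (4) and (7), the remaining terms contribute at least $-m^{-2R}$. Altogether,
$$
\mathbb E_S\,L_S[\mathbf 1_{X_S}]\ge-m^{-4R}-m^{-2R}-2^Rm^{-2R}>-m^{-R},
$$
which contradicts (5). □

Theorem 2 now follows.
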